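# ONLINE $k$-CENTER CLUSTERING BELOW RATIO $\sqrt2$: A STAIRCASE OF EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online $k$-center clustering, points of $\mathbb R^d$ arrive over time, centers are selected among them, and a selected center is kept forever. Usually a point can be selected only when it arrives. We ask what is gained if it may also be selected later. We show that every competitive ratio $\rho>1$ then becomes attainable in every dimension, and we determine the number of centers needed up to a factor depending only on $\rho$. For $k\ge2$ it is $\Theta(k^{\ell}\log\gamma)$. Here $\gamma$ is the aspect ratio, and $\ell$ is the least index with $\rho^2>u_\ell/(u_\ell-1)$, where $u_1=2$ and $u_{j+1}=u_j+1/u_j$. Thus the exponent of $k$ jumps at $\sqrt2,\sqrt{5/3},\sqrt{29/19},\dots$, and it is asymptotic to $1/(8\varepsilon^2)$ for $\rho=1+\varepsilon$. The upper bound is deterministic. The lower bound holds even if the whole sequence is known in advance.

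*Key words and phrases.* $k$-center, online clustering, bi-criteria competitive ratio, minimum enclosing ball.

## 1. Introduction

Given a set $P\subseteq\mathbb R^d$ of $n$ points and an integer $k$, the $k$-center clustering problem is

$$\min_{C\subseteq P,\ |C|\le k}\ \max_{p\in P}\ \min_{c\in C}\|p-c\|.$$

Offline 2-approximations are classical [7, 8]. For points arriving over time, Charikar et al. [4] obtained ratio 8 by merging clusters, and McCutchen and Khuller [13] obtained ratio $2+\varepsilon$ in the streaming model. Kim and Ahn [10] went below 2 in Euclidean streams for constant $k$, with centers that are neither permanent nor input points. Consistent clustering, introduced by Lattanzi and Vassilvitskii [11], counts the changes made to the center set. In that model Forster and Skarlatos [6] obtain ratio 6 with one change per insertion.

Permanent centers were studied for $k$-means by Liberty et al. [12] and Moshkovitz [14], and for $k$-center by Yang, Xu, Xu and Zhang [16]. Let $\gamma$ be the ratio of the largest to the smallest distance between distinct points. For fully online $k$-center clustering (FOKCC), where $n$ is unknown, Yang et al. state a ratio of $O(n/k)$ with $O(k\log\gamma\log\frac{\gamma n}{k})$ centers. They ask whether the radius and the number of centers can both be within constant factors of optimal.

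Their fully online algorithm stores past points and consults an optimal clustering of them, but it only ever opens the newest point. Suppose that it could open any stored point. We call this *promotion*. **How small can the ratio be with promotion, and how many centers does each ratio cost?**

Without promotion, every ratio below $\sqrt2$ costs $\Omega(n)$ centers (see Section 2). With promotion the problem is still nontrivial. Optimal centers must be input points, so an arrival can decrease the optimum, and points that were served well enough may cease to be.

**Our contributions and techniques.** Define

$$u_1=2,\qquad u_{j+1}=u_j+\frac1{u_j},\qquad \rho_j=\sqrt{\frac{u_j}{u_j-1}},\qquad \ell(\rho)=\min\{j\ge1:\rho>\rho_j\}.$$

Since $u_{j+1}^2=u_j^2+2+u_j^{-2}$, we have $u_j^2=2j+O(\log j)$. Hence $\rho_j$ decreases to 1, and $\ell(1+\varepsilon)\sim1/(8\varepsilon^2)$ as $\varepsilon\to0$. For each fixed $\rho>1$ and $\ell=\ell(\rho)$ we prove the following.

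1. A deterministic algorithm with promotion maintains ratio $\rho$ with $O(k^{\ell}\log2\gamma)$ centers, whatever $n$ and $d$ are. It calls an exact offline solver. A polynomial-time version uses a factor $O(\log 2k)$ more centers.
2. For $k\ge2$, maintaining ratio $\rho$ requires $\Omega(k^\ell\log\gamma)$ centers. This remains true if the algorithm knows the whole sequence and may close centers, provided we count all points ever used. It is therefore also a lower bound for consistent $k$-center clustering.

The first steps of the staircase are as follows.

| Ratio $\rho$ | Optimal number of centers |
|---|---|
| $\rho>\sqrt2\approx1.414$ | $\Theta(k\log\gamma)$ |
| $1.291\approx\sqrt{5/3}<\rho\le\sqrt2$ | $\Theta(k^2\log\gamma)$ |
| $1.235\approx\sqrt{29/19}<\rho\le\sqrt{5/3}$ | $\Theta(k^3\log\gamma)$ |
| $1.202\approx\sqrt{941/651}<\rho\le\sqrt{29/19}$ | $\Theta(k^4\log\gamma)$ |

The first row follows from standard arguments, namely Rankin's simplex bound [15] and geometrically growing inputs. Our contribution is the range $1<\rho\le\sqrt2$. There we know of no earlier upper bound independent of both $n$ and $d$. In this range the question of [16] has a negative answer even with promotion and with bounded aspect ratio.

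The algorithm opens badly served points, and after every $k$ of them it opens a whole optimal solution. The analysis passes to smaller and smaller subsets of the badly served points. Each step loses a factor $O(k)$ in size and shrinks the minimum enclosing ball according to the map $u\mapsto u+1/u$. The lower bound is a tree of simplices on which every step is asymptotically tight.

Alternating between solutions and the points they miss, and losing a factor $k$ per pigeonhole step, are ideas from the work of Fabiański et al. [5] on ladders in graphs. Metric versions appear in [1, 3]. Their parameter, the scatter dimension, is unbounded in high-dimensional Euclidean space [1]. Our sequences are bounded because each point is far from *all* earlier solutions. The facts we use about enclosing balls are standard in the theory of coresets [2].

**Organization.** Section 2 gives the model and two elementary lemmas. Section 3 presents the algorithm, with its guarantees in Theorems 3.5 and 3.6. Section 4 proves the lower bound, Theorem 4.3. Section 5 concludes.

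## 2. Preliminaries

We begin with an example showing that promotion is needed. Let $k=1$, let $e_1,\dots,e_m,f_1,\dots,f_m$ be orthonormal, and choose $h\in\{1,\dots,m\}$ uniformly. The points $e_i/\sqrt2$ arrive first, followed by the points $e_h/\sqrt2+f_j$. The single center $e_h/\sqrt2$ gives radius 1. A solution of radius less than $\sqrt2$ must contain either this point or all $m$ later points. Without promotion, reaching such a radius with probability $q$ therefore takes at least $qm$ centers in expectation.

Euclidean geometry is needed as well. Let $k=1$ and let $x_1,c_1,x_2,c_2,\dots$ arrive, where $c_j$ is at distance 1 from every earlier point and all other distances are 2. When $c_j$ arrives the optimum is 1, so any ratio below 2 forces $x_j$ or $c_j$ to be opened.

**Notations.** Repeated points can be ignored, so we assume that the arriving points $p_1,\dots,p_n$ are distinct.

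- $P_t:=\{p_1,\dots,p_t\}$.
- $\|p-C\|:=\min_{c\in C}\|p-c\|$.
- $U_t(C):=\max_{p\in P_t}\|p-C\|$.
- $U_t^*:=\min\{U_t(C):C\subseteq P_t,\ |C|\le k\}$.
- $z(X)$ and $R(X)$ are the center and radius of the smallest ball containing a nonempty finite set $X$. The point $z(X)$ need not be an input point.

Constants hidden in asymptotic notation depend only on $\rho$.

**Definition 2.1.** An *online algorithm with promotion* chooses, after seeing $p_t$, a set $C_t$ with $C_{t-1}\subseteq C_t\subseteq P_t$. It *maintains ratio $\rho$* if $U_t(C_t)\le\rho U_t^*$ for all $t$. Its number of centers is $|C_n|$.

The guarantee is required at every $t$ because in the FOKCC any arrival may be the last.

**Lemma 2.2.** *Let $X\subseteq\mathbb R^d$ be finite and nonempty.*

*(i) For every $c\in\mathbb R^d$,*
$$\min_{x\in X}\|x-c\|^2\ \le\ R(X)^2+\|c-z(X)\|^2\ \le\ \max_{x\in X}\|x-c\|^2 .$$

*(ii) If all pairwise distances in $X$ exceed $\sigma$, then $R(X)^2\ge(1-1/|X|)\,\sigma^2/2$.*

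**Proof.** The point $z(X)$ is a convex combination $\sum\lambda_xx$ of the points of $X$ at distance exactly $R(X)$ from it. Otherwise a hyperplane would separate $z(X)$ from those points, and moving towards them would shrink the ball. Expanding squares gives
$$\sum\lambda_x\|x-c\|^2=R(X)^2+\|c-z(X)\|^2,$$
which proves (i).

For (ii), let $\bar x$ be the centroid of $X$. It minimizes the mean squared distance to $X$, so
$$R(X)^2\ge\frac1{|X|}\sum_{x\in X}\|x-\bar x\|^2=\frac1{2|X|^2}\sum_{x,y\in X}\|x-y\|^2\ge\Big(1-\frac1{|X|}\Big)\frac{\sigma^2}2.\qquad\square$$

The next identity produces the recurrence in both the upper and the lower bound.

**Lemma 2.3.** *Let $\eta>0$ and $g(u):=\eta(u-2)/2$. For $u\ge2$, the function*
$$s\mapsto\sqrt s+\sqrt{s-g(u)},\qquad s\ge g(u),$$
*is strictly increasing, and it takes the value $\sqrt{\eta+g(u)}$ at $s=g(u+1/u)$.*

**Proof.** Monotonicity is clear. At $s=g(u+1/u)$ we have $s=\eta(u-1)^2/(2u)$ and $s-g(u)=\eta/(2u)$. The two square roots add up to $\sqrt{\eta u/2}=\sqrt{\eta+g(u)}$. $\square$

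## 3. An algorithm for the FOKCC with promotion

Fix $\rho>1$ and put $\ell=\ell(\rho)$. Choose rational constants $\sigma>\rho_\ell$ and $\beta>1$ with $\sigma\beta\le\rho$.

The algorithm has one phase for each integer power $r$ of $\beta$. The current phase is determined by rounding the current optimum up. A point farther than $\sigma r$ from all centers is opened and recorded as a *witness* of phase $r$. Since $U_t^*$ is not monotone in $t$, a phase may be left and entered again. Its witness list is kept in the meantime.

---

**Algorithm 1.** Online $k$-center clustering with promotion

**Input:** an integer $k$ and the constants $\sigma,\beta$

**Output:** a center set $C$ after each arrival

```
 1: C ← ∅; every list W_r is initially empty
 2: for each arriving point p_t do
 3:     if t ≤ k then add p_t to C
 4:     else
 5:         r ← the least integer power of β with r ≥ U*_t
 6:         while some x in P_t has ‖x − C‖ > σr do
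 7:             add x to C and append x to W_r
 8:             if k divides |W_r| then
 9:                 add the centers of an optimal solution for P_t to C
10:     report C
```

---

The following definition records what we need to know about the witnesses.

**Definition 3.1.** Let $1\le a\le K$ be integers. A sequence $x_1,\dots,x_T$ in $\mathbb R^d$ is an *$(a,K)$-ladder* if its pairwise distances exceed $\sigma$ and, for each positive multiple $j\le T$ of $K$, there is a set $D_j\subseteq\mathbb R^d$ with two properties:

- **(a)** for every nonempty $Y\subseteq\{x_1,\dots,x_j\}$, some $c\in D_j$ is within distance 1 of at least $|Y|/a$ points of $Y$;
- **(b)** $\|x_i-c\|>\sigma$ for all $i>j$ and all $c\in D_j$.

**Proposition 3.2.** *Each list $W_r$ of Algorithm 1, scaled by $1/r$, is a $(k,k)$-ladder.*

**Proof.** Let $D_j$ be the solution opened in line 9 after the $j$th witness, say at time $t$. The first $j$ witnesses lie in $P_t$, and $U_t^*\le r$. So they are covered by at most $k$ balls of radius $r$ centered in $D_j$, which gives (a). Each witness is farther than $\sigma r$ from everything opened before it. This gives (b) and the pairwise separation. $\square$

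We now bound the length of a ladder. Fix $\sigma_0\in(\rho_\ell,\sigma)$ and an integer $m\ge1$ with $5/\sqrt m\le\sigma^2-\sigma_0^2$. Put $B=4(m+1)$. In this section $g$ is the function of Lemma 2.3 with $\eta=\sigma_0^2-1$. For a set $X$ with $R(X)\le1$, define its *potential* $\Phi(X)\ge2$ by
$$g(\Phi(X))=1-R(X)^2 .$$
Passing to a subset cannot decrease the potential.

**Lemma 3.3.** *Let $X$ be a set of points of an $(a,K)$-ladder with $R(X)\le1$ and $|X|\ge BK$. Then there is $X'\subseteq X$ with*
$$|X'|\ge\frac{|X|}{Ba}\qquad\text{and}\qquad\Phi(X')\ge\Phi(X)+\frac1{\Phi(X)}.$$

**Proof.** Let $b=\lfloor|X|/(m+1)\rfloor$. Then $b\ge2K$ and $b\ge2|X|/B$. Following the order of the ladder, split $X$ into consecutive blocks $Z_0,\dots,Z_m$ of at least $b$ points each. Put $Y_i=Z_i\cup\dots\cup Z_m$. The numbers $R(Y_i)^2$ are nonincreasing and lie in $[0,1]$, so some $i<m$ satisfies
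$$R(Y_i)^2-R(Y_{i+1})^2\le1/m .$$

Let $x_q$ be the last point of $Z_i$, and let $j=K\lfloor q/K\rfloor$. At least $b-K\ge b/2$ points of $Z_i$ have index at most $j$. By (a), some $c\in D_j$ is within distance 1 of every point of a set $X'\subseteq Z_i$ with
$$|X'|\ge\frac b{2a}\ge\frac{|X|}{Ba}.$$
By (b), every point of $Y_{i+1}$ is farther than $\sigma$ from $c$.

Write $s=1-R(X')^2$, $u=\Phi(Y_i)$ and $s'=g(u)=1-R(Y_i)^2$. Then $0\le s'\le s\le1$. Apply the right inequality of Lemma 2.2(i) three times: to $X'$ and $c$, to $X'$ and $z(Y_i)$, and to $Y_{i+1}$ and $z(Y_i)$. This gives
$$\|c-z(X')\|^2\le s,\qquad\|z(X')-z(Y_i)\|^2\le s-s',\qquad\|z(Y_i)-z(Y_{i+1})\|^2\le\frac1m .$$
Now apply the left inequality to $Y_{i+1}$ and $c$, and then use the triangle inequality:
$$\begin{aligned}
\sigma^2&<R(Y_{i+1})^2+\|c-z(Y_{i+1})\|^2\\
&\le1-s'+\big(\sqrt s+\sqrt{s-s'}+m^{-1/2}\big)^2\\
&\le1-s'+\big(\sqrt s+\sqrt{s-s'}\big)^2+5m^{-1/2}.
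\end{aligned}$$
By the choice of $m$, it follows that $\sqrt s+\sqrt{s-s'}>\sqrt{\eta+s'}$. Lemma 2.3 yields $s>g(u+1/u)$, that is, $\Phi(X')>u+1/u$. Finally, $u\ge\Phi(X)\ge2$, and $u+1/u$ is increasing on $[2,\infty)$. $\square$

**Lemma 3.4.** *There is an integer $A$, depending only on $\sigma$ and $\ell$, such that every $(a,K)$-ladder has fewer than $AKa^{\ell-1}$ points.*

**Proof.** Choose an integer $N\ge2$ with $(1-1/N)\sigma^2\ge\sigma_0^2$, and set $A=NB^\ell$. Suppose that a ladder has length $T\ge AKa^{\ell-1}$.

Apply (a) to the first $K\lfloor T/K\rfloor\ge T/2$ points. We obtain a set $X_1$ inside a unit ball with $|X_1|\ge T/(Ba)$. Its potential is at least $2=u_1$.

For $i\le\ell-1$ we have $T/(Ba)^i\ge BK$. Hence Lemma 3.3 applies $\ell-1$ times and gives $X_1\supseteq\dots\supseteq X_\ell$ with
$$|X_i|\ge T/(Ba)^i\qquad\text{and}\qquad\Phi(X_i)\ge u_i .$$

Since $K\ge a$, we have $|X_\ell|\ge N$. Lemma 2.2(ii) then gives $R(X_\ell)^2\ge\sigma_0^2/2$. On the other hand, $\sigma_0>\rho_\ell$ means that $\eta(u_\ell-1)>1$. Therefore
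$$R(X_\ell)^2\le1-g(u_\ell)=1-\frac{\eta(u_\ell-1)}2+\frac\eta2<\frac{1+\eta}2=\frac{\sigma_0^2}2,$$
a contradiction. $\square$

**Theorem 3.5.** *For every $\rho>1$, Algorithm 1 maintains ratio $\rho$ and opens $O(k^{\ell(\rho)}\log2\gamma)$ centers. It needs no knowledge of $n$ or $\gamma$.*

**Proof.** For $t\le k$ the radius is zero. For $t>k$, each pass through the while loop opens a new point of $P_t$, so the loop terminates. At that moment
$$U_t(C)\le\sigma r\le\sigma\beta U_t^*\le\rho U_t^* .$$

For $t>k$, the value $U_t^*$ is a distance between two distinct input points. So at most $2+\log_\beta\gamma$ phases occur. Phase $r$ opens at most $2|W_r|$ centers in total. By Proposition 3.2 and Lemma 3.4, $|W_r|<Ak^\ell$. $\square$

In the terminology of [16], Algorithm 1 is bi-criteria $(\rho,O(k^{\ell-1}\log2\gamma))$-competitive. Lines 5 and 9 solve an NP-hard problem. Condition (a), however, needs only a fractional solution.

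**Theorem 3.6.** *For every $\rho>1$ there is a deterministic polynomial-time algorithm with promotion that maintains ratio $\rho$ and opens $O(k^{\ell(\rho)}\log2k\,\log2\gamma)$ centers.*

**Proof.** Put $a=4k$. Choose an integer $K\ge a$ with $K=O(k\log2k)$ such that
$$T_0:=AKa^{\ell-1}\le e^{K/(4k)} .$$
For $t>k$, let $V_t$ be the least $v\ge0$ for which the linear system
$$y\ge0,\qquad\sum_{c\in P_t}y_c\le k,\qquad\sum_{c\in P_t:\ \|c-p\|\le v}y_c\ge1\quad(p\in P_t)$$
is feasible. Then $V_t\le U_t^*$. Moreover, $V_t$ is a distance between two distinct input points, so it can be computed in polynomial time.

We change three lines of Algorithm 1. In line 5, use $V_t$ in place of $U_t^*$. In line 8, use $K$ in place of $k$. In line 9, open $K$ points of $P_t$, chosen one at a time with repetitions allowed. Each point is chosen to minimize the resulting value of
$$\Psi=\sum_{x\in W_r}2^{-n_x},$$
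where $n_x$ counts the choices made in this execution of line 9 that lie within distance $r$ of $x$.

A random point drawn proportionally to $y$ is within distance $r$ of any given witness with probability at least $1/k$. Hence each greedy choice multiplies $\Psi$ by at most $1-1/(2k)$. As long as $|W_r|\le T_0$, after $K$ choices every witness $x$ satisfies
$$2^{-n_x}\le T_0\,e^{-K/(2k)}\le e^{-K/(4k)},$$
and so $n_x\ge K/a$. Double counting gives (a). Property (b) and the pairwise separation hold as before.

If $W_r$ ever reached length $T_0$, its first $T_0$ points, scaled by $1/r$, would form an $(a,K)$-ladder. This contradicts Lemma 3.4. So each phase opens at most $2T_0=O(k^\ell\log2k)$ centers. The bounds on the radius and on the number of phases follow as in Theorem 3.5. $\square$

## 4. A matching lower bound

The construction is easiest to see for $\ell=2$. Present about $k/2$ vertices of a regular simplex of circumradius 1. They are more than $\sqrt2$ apart, and the offline solution can afford a center at each of them, so the algorithm must open them all. Then present the center of the simplex. The offline solution now needs only one center for this group, and we can start another group far away. After about $k/2$ groups the algorithm has opened about $k^2/4$ centers.

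For larger $\ell$ we nest such groups. The center of each finished group is pushed as far away from the later groups as its covering radius allows.

Fix $\rho>1$, $\ell=\ell(\rho)$ and $k\ge2$. Let $\tau=\rho_{\ell-1}$ if $\ell\ge2$, and let $\tau=2\rho$ if $\ell=1$. Then $\tau\ge\rho$, with equality only if $\rho$ is one of the thresholds $\rho_j$.

**The lengths.** Put $a_1=2\tau$. If $\ell\ge2$, let $g$ be the function of Lemma 2.3 with $\eta=\tau^2-1=1/(u_{\ell-1}-1)$, and put
$$s_j=g(u_j)\quad(1\le j<\ell),\qquad s_\ell=1,\qquad a_j=\sqrt{s_j-s_{j-1}}\quad(2\le j\le\ell).$$
Then $0=s_1<\dots<s_\ell$. The choice of $\eta$ gives
$$s_{\ell-1}=\frac{1-\eta}2,\qquad 2a_\ell^2=1+\eta=\tau^2,\tag{1}$$
and Lemma 2.3 gives
$$(a_j+\sqrt{s_j})^2=\eta+s_{j-1}\qquad(2\le j<\ell).\tag{2}$$

**The tree.** A *node* of depth $j\in\{1,\dots,\ell\}$ is a sequence $v=(v_1,\dots,v_j)$ of nonnegative integers with sum at most $k-2$. Write $v|i$ for its prefix of length $i$. Nodes of depth $\ell$ are *leaves*, and the other nodes are *internal*. The number of leaves is
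$$\binom{k+\ell-2}{\ell}\ge\frac{(k-1)^\ell}{\ell!}.$$

**The points.** Each family of siblings, including the family of all depth-one nodes, has fewer than $k$ members. Give each family its own subspace, and make these subspaces mutually orthogonal. Assign to the members $v$ of a family distinct vertices $e_v$ of a regular simplex with $k$ vertices, inscribed in the unit sphere of that subspace. Thus $\langle e_v,e_w\rangle<0$ for distinct siblings, and $\langle e_v,e_w\rangle=0$ for all other distinct nodes. For $v$ of depth $j$, define
$$q_v=\sum_{i=1}^ja_ie_{v|i}+\begin{cases}\sqrt{s_j}\,e_v&\text{if }j<\ell,\\0&\text{if }j=\ell.\end{cases}$$
Let $Q$ be the set of all points $q_v$.

**Lemma 4.1.** *If $w$ is a descendant of $v$, then $\|q_w-q_v\|\le1$.*

**Proof.** Let $v$ have depth $j$ and $w$ depth $i>j$. If $w$ is a leaf, orthogonality gives
$$\|q_w-q_v\|^2=s_j+(s_\ell-s_j)=1.$$
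If $w$ is internal, then (2) and (1) give
$$\|q_w-q_v\|^2=s_j+(s_{i-1}-s_j)+(a_i+\sqrt{s_i})^2=\eta+2s_{i-1}\le\eta+2s_{\ell-1}=1.\qquad\square$$

**Lemma 4.2.** *If $w$ is a leaf and the node $v$ is not a prefix of $w$, then $\|q_w-q_v\|>\tau$.*

**Proof.** Let $v$ have depth $j$, and let $i\le j$ be the first position at which $v$ and $w$ differ. The terms of depth less than $i$ cancel in $q_w-q_v$. The remaining parts of $q_w$ and $q_v$ have negative inner product, because $v|i$ and $w|i$ are siblings and all other cross terms vanish. Writing $b$ for the coefficient of $e_v$ in $q_v$, we get
$$\|q_w-q_v\|^2>a_i^2+\dots+a_\ell^2+b^2 .$$
There are three cases.

1. If $i=1$, the right side is at least $a_1^2>\tau^2$.
2. If $i\ge2$ and $v$ is a leaf, it is at least $2a_\ell^2=\tau^2$ by (1).
3. If $i\ge2$ and $v$ is internal, by (2) it equals $(1-s_{i-1})+(\eta+s_{j-1})\ge1+\eta=\tau^2$. $\square$

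**Theorem 4.3.** *For every $\rho>1$ there are $c,\gamma_0>0$ such that, for all $k\ge2$ and $\gamma\ge\gamma_0$, some sequence in Euclidean space of aspect ratio at most $\gamma$ has the following property. Let $C_t\subseteq P_t$ be random sets, which need not be nested and may depend on the whole sequence. If*
$$\Pr\{U_t(C_t)\le\rho U_t^*\}\ge\tfrac12\quad\text{for all }t,\tag{3}$$
*then*
$$E\,\Big|\bigcup_tC_t\Big|\ \ge\ c\,k^{\ell(\rho)}\log\gamma .$$
*If $\rho$ is not one of the thresholds $\rho_j$, then the sequence can be taken in dimension $O(\log k)$, and (3) may be replaced by $E[U_t(C_t)]\le\rho U_t^*$ for all $t$.*

**Proof.** List $Q$ in postorder: siblings are visited in increasing order, and each node comes immediately after its descendants. Put $\lambda=6\tau$. The input consists of the lists $Q,\lambda Q,\dots,\lambda^{M-1}Q$, one after another, with $M$ chosen below.

The component of $q_v$ in the depth-one subspace is $q_{v|1}$, which has norm $2\tau$. Together with Lemma 4.1 this gives
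$$2\tau\le\|q_v\|\le3\tau.\tag{4}$$

Consider the time $t$ at which $\lambda^iq_w$ arrives, where $w=(w_1,\dots,w_\ell)$ is a leaf. Rescale by $\lambda^{-i}$. The set $P_t$ consists of three parts.

- The earlier copies of $Q$ lie in the ball of radius $1/2$ about the origin, by (4). Any one of their points covers all of them with radius 1.
- The earlier points of the current copy form complete subtrees, rooted at the earlier siblings of $w|1,\dots,w|\ell$. There are $w_1+\dots+w_\ell\le k-2$ such subtrees. Their roots have arrived, and by Lemma 4.1 they cover the subtrees with radius 1.
- The new point $q_w$ covers itself.

Hence $U_t^*\le1$. On the other hand, $q_w$ is farther than $\tau$ from every other point of $P_t$. For the current copy this is Lemma 4.2, since no proper ancestor of $w$ has arrived. For the earlier copies the distance is at least $2\tau-1/2>\tau$. Therefore
$$p_t\notin C_t\quad\Longrightarrow\quad U_t(C_t)>\tau\ge\rho\ge\rho U_t^*.\tag{5}$$

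Under (3), each leaf of each copy is thus used with probability at least $1/2$. If instead $E[U_t(C_t)]\le\rho U_t^*$, then by (5) and Markov's inequality it is used with probability at least $1-\rho/\tau$. This is a positive constant when $\rho$ is not a threshold. In either case the expected number of points used is $\Omega(Mk^\ell)$.

We next bound the aspect ratio. Let $\mu=\min\{1,a_1,\dots,a_\ell\}$. Take distinct nodes $v$ and $w$, where the depth $j$ of $w$ is at least that of $v$. In the subspace containing $e_w$, the component of $q_w$ is $be_w$ with $b\ge a_j$. The component of $q_v$ there is zero or has negative inner product with $e_w$. So $\|q_v-q_w\|\ge\mu$. Points of different copies are more than 1 apart, and by (4) the diameter of the input is at most $\lambda^M$. The aspect ratio is therefore at most $\lambda^M/\mu$. We take $M=\lfloor\log_\lambda(\mu\gamma/2)\rfloor$, which is $\Omega(\log\gamma)$ once $\gamma_0$ is large enough.

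Finally, suppose $\rho<\tau$, and fix $\theta\in(1/2,1)$ with $\theta\tau>\rho$. The Johnson–Lindenstrauss lemma [9] states that any $N$ Euclidean points can be mapped into dimension $O((1-\theta)^{-2}\log N)$ so that each distance is multiplied by a factor in $[\theta,1]$. Apply it to $Q\cup\{0\}$, which has $O(k^\ell)$ points, and translate the image of $0$ to the origin. Build the copies from the image of $Q$.

Lemma 4.1 and the upper bound in (4) are unchanged. Lemma 4.2 and the lower bound in (4) hold with $\theta\tau$ in place of $\tau$, and hence so does (5). The minimum distance is at least $\mu/2$, which the choice of $M$ allows for. So the argument goes through in dimension $O(\log k)$. $\square$

Theorems 3.5 and 4.3 together answer our question.

**Corollary 4.4.** *Fix $\rho>1$. For all $k\ge2$ and $\gamma\ge\gamma_0(\rho)$, the optimal worst-case number of centers for maintaining ratio $\rho$ with promotion, over Euclidean inputs of aspect ratio at most $\gamma$, is $\Theta(k^{\ell(\rho)}\log\gamma)$.*

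## 5. Concluding remarks

Allowing stored points to become centers makes every ratio above 1 attainable with a number of centers independent of $n$ and $d$. For an integer $j\ge1$, a budget of $O(k^j\log\gamma)$ centers buys exactly the ratios greater than $\rho_j$, where $\rho_j=1+(1+o(1))/\sqrt{8j}$.

The dimension $O(\log k)$ in Theorem 4.3 has the right order when $\ell\ge2$. Indeed, the witnesses of phase $r$ are more than $r$ apart and lie in $k$ balls of radius $r$, so by a volume argument there are at most $3^dk$ of them. For $d=o(\log k)$, Algorithm 1 therefore opens only $k^{1+o(1)}\log2\gamma$ centers.

Three questions remain open. The first is whether the extra factor $\log 2k$ in Theorem 3.6 can be removed. The second concerns a ratio guaranteed only in expectation: at the thresholds $\rho=\rho_j$ themselves, our bounds leave the exponent between $j$ and $j+1$. The third is the growth of the number of centers when $k$ is fixed and $\rho\to1$.
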